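\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, natbib}

\newcommand{\reals}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cR}{{\mathcal{R}}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimally Robust Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust density estimator keeps contamination out of the estimate at the price of some accuracy on clean data. We determine this trade-off exactly. Suppose the nominal density is $\beta$-H\"older on $\reals^d$ and a proportion of at most $p$ of the data is arbitrary. We ask that the estimate put mass at most $\eta p$ where the nominal density vanishes. As $p \to 0$, we find the smallest clean-data risk of any such estimator, including its constant, at each nominal density in a family that contains the Gaussian and Student densities. This holds for every $\beta$, $d$ and $\eta \in [0,1]$.

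The optimum is attained by a weighted kernel density estimator. One weight function, given by a problem of isoperimetric type, is optimal for all of these densities and for the Kullback-Leibler, Hellinger and $\chi^2$ divergences. Every $\eta < 1$ costs a fixed share of the nominal mass below the level $p^{\beta/(\beta+d)}$, which is polynomially more than $p$. For $\beta \le 2$ we also find the minimax Kullback-Leibler rate under contamination, and its dependence on how diffuse the contamination is.
\end{abstract}

\section{Introduction}\label{sec:intro}
The kernel density estimator (KDE) gives every observation the same weight, so contamination of the sample passes directly into the estimate. \citet{kim12} proposed the robust kernel density estimator (RKDE), a weighted KDE that gives less weight to points where the estimated density is low. Their experiments suggest that it gains accuracy on contaminated data and loses some on clean data. They left the efficiency-robustness trade-off, and the effect of the choice of loss and hence of weights, as questions for future work. This paper solves the trade-off problem over the class of all density estimators.

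Consider data from the contamination model of \citet{huber64},
\begin{equation}\label{eqn:model}
X_1, \dots, X_n \stackrel{iid}{\sim} (1 - \|\nu\|) f_0 + \nu, \qquad \|\nu\| \le p,
\end{equation}
where $f_0$ is the nominal density on $\reals^d$ and $\nu$ is an arbitrary nonnegative measure of total mass $\|\nu\|$. We want an estimator to be
\begin{description}
\item[(a)] {\em robust}: whatever $f_0$ and $\nu$ are, it puts mass at most $\eta p$ on $\{f_0 = 0\}$;
\item[(b)] {\em efficient}: subject to (a), it is as close as possible to $f_0$ when $\nu = 0$.
\end{description}
The KDE passes on remote contamination in full, so it cannot do better than $\eta = 1$. The value $\eta = 0$ means complete rejection.

As a motivating application, suppose a density estimate is used to simulate new data. Mass on $\{f_0 = 0\}$ produces outputs that the nominal mechanism could never produce. Discarding all sparse regions prevents this, but it also removes rare cases that are legitimate. One would like to know how much has to be discarded, and where.

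For parametric models, the analogous question is answered by Hampel's optimality theorem, which identifies the estimator of least variance under a bound on gross-error sensitivity \citep{hampel74}. Our main result is a counterpart for nonparametric density estimation. It has a simple form for $L$-Lipschitz densities on the line. An observation at which the local density is $f$ should get the weight
\begin{equation}\label{eqn:example}
\min\Bigl\{1, \frac{\eta}{1 - f^2/(Lp)}\Bigr\} \quad \text{if } f < \sqrt{Lp}, \qquad 1 \quad \text{otherwise}.
\end{equation}

We prove three theorems. First, for every smoothness and dimension, we give a lower bound on the risk of any estimator that satisfies (a). The bound holds at each sufficiently regular $f_0$, and not only in the worst case. Second, we construct a weighted KDE that satisfies (a) and attains the bound, with the exact constant, at all of these $f_0$ at once. Thus the general form proposed by Kim and Scott is optimal among all estimators, although the optimal weights differ from theirs. Third, we find the minimax rate under contamination for the divergence $D_{KL}(\fh \,\|\, f_0)$ used in their experiments. Here $p$ may be fixed.

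Several authors have studied the asymptotics of robust KDEs. \citet{vandermeulen13} show that a version of the RKDE converges to the sampling density. \citet{vandermeulen14} recover $f_0$ when the contamination has known mass and is uniform on the nominal support. \citet{humbert22} bound the error of a median of KDEs when there are few outliers. These results concern particular estimators and do not identify an optimal trade-off.

Minimax rates under (\ref{eqn:model}) are known for total variation \citep{chen16}, pointwise loss \citep{liu19}, and other norms \citep{uppal20, zhang23}. Our level $p^{\beta/(\beta+d)}$ is the pointwise rate of Liu and Gao, and our lower bounds use the device, standard in that literature, of writing one distribution as a mixture in two ways. Rates of this kind do not answer our question. For example, contamination moves the mean of an unweighted KDE by at most $2p$ in $L^1$, which is already the optimal order.

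Obtaining exact constants from a rescaled extremal problem is familiar from optimal recovery \citep{donoho94}. The role of the level $n^{-\beta/(\beta+d)}$ in estimating small density values from clean data was studied by \citet{patschkowski16}. Mass outside a valid region was used as a criterion by \citet{hanneke18}, whose learner can query a validity oracle. Related trade-offs arise in combinatorial models of language generation \citep{panigrahi26}. To our knowledge, neither the trade-off nor the minimax rate found here was previously known.

Section \ref{sec:setup} defines the two criteria. Section \ref{sec:lower} introduces the optimal weights and states the lower bound, and Section \ref{sec:upper} gives the estimator that attains it. Section \ref{sec:minimax} treats the minimax rate, and Section \ref{sec:conclusion} concludes. All proofs are in Section \ref{sec:proofs}.

\section{Leakage and Efficiency}\label{sec:setup}
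Write $|S|$ for the Lebesgue measure of $S$, $B(x,\rho)$ for an open ball, and $v_d = |B(0,1)|$. For $\beta > 0$ let $k = \lceil \beta \rceil - 1$, $\alpha = \beta - k \in (0,1]$, and
\[
[f]_\beta = \sup_{x \ne y} \frac{\|D^k f(x) - D^k f(y)\|}{\|x-y\|^{\alpha}},
\]
where derivatives carry the operator norm. Fix $L, A > 0$ and $\gamma \in (0,1)$. The nominal class is
\[
\cF = \Bigl\{ \text{densities } f \text{ on } \reals^d : \ [f]_\beta \le L, \ \int f^{1-\gamma} \le A \Bigr\}.
\]
We call $f$ {\em interior} if both inequalities are strict. The second inequality is a mild tail condition. It implies
\begin{equation}\label{eqn:tail}
M(t) \triangleq \int_{\{f_0 \le t\}} f_0 \le A t^\gamma, \qquad |\{f_0 > t\}| \le A t^{\gamma - 1}.
\end{equation}
An estimator is any measurable, possibly randomized, rule that returns a density.

\begin{definition}[Leakage]
The worst-case leakage of an estimator $\fh$ is
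\[
\Lambda_p(\fh) = \sup_{f_0 \in \cF, \ \|\nu\| \le p} \E \int_{\{f_0 = 0\}} \fh .
\]
\end{definition}
The ratio $\Lambda_p/p$ plays the part of the gross-error sensitivity. Kim and Scott assess robustness through the weight that the influence function places on an added outlier, and $\Lambda_p/p$ is a worst-case analogue of that weight.

To measure accuracy, let $\phi$ be continuous and convex on $[0,\infty)$, with $\phi(0) = 1$ and $0 < \phi(v) \le (v-1)^2$ for $v \ne 1$. Define
\[
D_\phi(g \,\|\, f_0) = \int_{\{f_0>0\}} f_0\, \phi(g/f_0) + \phi'(\infty) \int_{\{f_0=0\}} g,
\]
with $\infty \cdot 0 = 0$. The choices $v \log v - v + 1$, $(\sqrt v - 1)^2$ and $(v-1)^2$ give the Kullback-Leibler (KL), squared Hellinger and $\chi^2$ divergences. Since $D_\phi$ can be infinite on an event of small probability, we use the risk
\[
\cR(\fh; f_0, \nu) = \E \min\{1, D_\phi(\fh \,\|\, f_0)\}.
\]
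The function $\phi_-(v) = \phi(\min\{v,1\})$ is convex, nonincreasing, and at most $\min\{1,\phi(v)\}$. Hence
\begin{equation}\label{eqn:phiminus}
\min\{1, D_\phi(g \,\|\, f_0)\} \ \ge\ \int f_0\, \phi_-(g/f_0) \ \ge\ \int_{\{g=0\}} f_0 .
\end{equation}

Robustness is required over all of $\cF$. Efficiency is evaluated at densities satisfying the following assumptions:
\begin{itemize}
\item[(A1)] $f_0$ is an interior member of $\cF$.
\item[(A2)] $f_0$ is smooth, and $\|D^j f_0\| \le C_{j,\kappa} f_0^{1-\kappa}$ for all $j \ge 1$ and $\kappa \in (0,1)$.
\item[(A3)] For some $\theta \in (0,1]$ and all $t > 0$, $M(ts)/M(s) \to t^\theta$ as $s \to 0$.
\end{itemize}
When $L$ and $A$ are large enough, these hold for a Gaussian density with $\theta = 1$. They hold for a Student density with $m$ degrees of freedom with $\theta = m/(m+d)$, provided $\gamma < \theta$.

\section{The Optimal Weights and a Lower Bound}\label{sec:lower}
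A region of low density may be nominal, or it may be a hole in the nominal density that contamination has filled. The natural height and width of such a hole are
\[
\delta = L^{d/(\beta+d)} p^{\beta/(\beta+d)}, \qquad r = (\delta/L)^{1/\beta},
\]
for which $L r^\beta = \delta$ and $\delta r^d = p$. In these units, the holes that can be filled up to the level $t$ form the set
\[
\cH_t = \Bigl\{ h : \reals^d \to [0,t] \ : \ [h]_\beta \le 1, \ t-h \text{ has compact support}, \ \int (t-h) \le 1 \Bigr\}.
\]
Only part of the filling lies where $h = 0$. The rest is spent on the sloping sides of the hole.

\begin{definition}[Optimal weights]
For $t > 0$ and $\eta \in [0,1]$, let
\[
\Gamma(t) = \sup_{h \in \cH_t} t\, |\{h = 0\}|, \qquad W_\eta(t) = \min\Bigl\{1, \frac{\eta}{\Gamma(t)}\Bigr\},
\]
with $W_\eta(t) = 1$ when $\Gamma(t) = 0$.
\end{definition}
In words, $\Gamma(t)$ is the largest share of the contamination that can lie outside the nominal support while the observed density stays flat at the level $t\delta$. It depends only on $\beta$ and $d$.

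\begin{lemma}\label{lem:profile}
\begin{itemize}
\item[(i)] $\Gamma$ is nonincreasing, $\Gamma(0+) = 1$, and $t_* \triangleq \sup\{t : \Gamma(t) > 0\}$ is finite. Thus $W_\eta$ is nondecreasing, with $\eta \le W_\eta \le 1$.
\item[(ii)] If $\beta \le 1$, let $e_t(v) = v^{1/\beta}$. If $\beta = 2$, let $e_t(v) = \sqrt{2v}$ for $v \le t/2$ and $e_t(v) = 2\sqrt t - \sqrt{2(t-v)}$ for $t/2 < v \le t$. In both cases $\Gamma(t) = t\, v_d \rho^d$, where $\rho \ge 0$ solves
\[
v_d \int_0^t \bigl(\rho + e_t(v)\bigr)^d \, dv = 1,
\]
and $\Gamma(t) = 0$ if there is no solution.
\end{itemize}
\end{lemma}
For $d = 1$, part (ii) gives $\Gamma(t) = \bigl(1 - (t/t_*)^{1+1/\beta}\bigr)_+$. If also $\beta = 1$, then $t_* = 1$ and we obtain (\ref{eqn:example}).

The price of robustness is described by the constant
\[
c_\eta = \int_0^{t_*} \phi\bigl(W_\eta(t)\bigr)\, \theta t^{\theta-1} \, dt .
\]
It satisfies $c_0 = t_*^\theta$, $c_1 = 0$, and $c_\eta > 0$ for every $\eta < 1$.

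\begin{theorem}\label{thm:lower}
Let $p = p_n \to 0$ and $\eta \in [0,1]$. Let $\fh_n$ be any estimators with $\Lambda_p(\fh_n) \le (\eta + o(1))\, p$. Then every $f_0$ satisfying (A1)-(A3) has
\[
\cR(\fh_n; f_0, 0) \ge (c_\eta - o(1))\, M(\delta).
\]
\end{theorem}

The theorem assumes nothing about the size of $n$ relative to $p$, so more data cannot remove the cost. Assumption (A3) implies $M(\delta) = \delta^{\theta + o(1)}$ \citep{bingham87}, whereas $p \asymp \delta^{1+d/\beta}$. The cost is therefore polynomially larger than $p$. For a Gaussian density,
\[
M(\delta) \asymp p^{\beta/(\beta+d)} \bigl(\log(1/p)\bigr)^{d/2-1}.
\]

\begin{corollary}
Suppose $p \to 0$ and $\cR(\fh_n; f_0, 0) = o(M(\delta))$ for a single $f_0$ satisfying (A1)-(A3). Then $\liminf \Lambda_p(\fh_n)/p \ge 1$.
\end{corollary}
This follows by applying Theorem \ref{thm:lower} along subsequences. In particular, an estimator whose clean-data risk at one Gaussian density is $O(p)$ cannot guarantee to remove even one percent of the contamination.

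\section{The Estimator and Its Optimality}\label{sec:upper}
Let $K$ be a continuous, radial, radially nonincreasing density that vanishes outside $B(0,1)$. Let $K_\sigma = \sigma^{-d} K(\cdot/\sigma)$, and let $\ft = n^{-1}\sum_i K_\sigma(\cdot - X_i)$ be the KDE. Given weights $w_i \in [0,1]$, put
\begin{equation}\label{eqn:wkde}
q = \frac1n \sum_{i=1}^n w_i K_\sigma(\cdot - X_i), \qquad \bar w = \int q = \frac1n \sum_{i=1}^n w_i, \qquad \fh = q/\bar w,
\end{equation}
with $\fh = \ft$ if $\bar w = 0$. With $\bar\beta = \min\{\beta, 4\}$, we assume:
\begin{itemize}
\item[(A4)] $p = p_n \to 0$, and $n\, \delta^{1 + d/\bar\beta + 2d\tau} \ge 1$ for some fixed $\tau > 0$.
\end{itemize}
For $\beta \le 4$, this says only that the permitted number of outliers $np$ is at least a small power of $n$. Set
\begin{gather*}
\sigma = \delta^{1/\bar\beta + \tau}, \qquad T = 2^{\beta+d+2} + 4/v_d, \\
R = \log(1/p), \qquad \eps = 1/\log R, \qquad \zeta = R^{-d-1}.
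\end{gather*}
For each $i$, let $\ell_i$ be the infimum of $\ft/\delta$ on $B(X_i, 2r)$. Let $m_i^-$ and $m_i^+$ be its infimum and supremum on $B(X_i, 4Rr)$. The estimator $\fh_\eta$ is (\ref{eqn:wkde}) with
\begin{equation}\label{eqn:weights}
w_i =
\begin{cases}
1, & \ell_i \ge T, \\
0, & \ell_i < \eps, \\
W_\eta\bigl((1-\eps) m_i^-\bigr), & \eps \le \ell_i < T \text{ and } m_i^+ - m_i^- \le \zeta, \\
\eta, & \text{otherwise}.
\end{cases}
\end{equation}
We call $X_i$ {\em high} in the first case and {\em flat} in the third. The weight $W_\eta$ is used only where the data confirm that the observed density is locally flat. The last case protects against contamination that inflates the KDE locally. The second case keeps nominal mass from being smoothed onto $\{f_0 = 0\}$.

\begin{theorem}\label{thm:upper}
Suppose (A4) is satisfied, and let $\eta \in [0,1]$.
\begin{itemize}
\item[(i)] For large $n$, all $f_0 \in \cF$ and all $\|\nu\| \le p$, with probability at least $1 - 2n^{-2}$,
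\[
\int_{\{f_0=0\}} \fh_\eta \le (1 + o(1))\, \eta\, \|\nu\|,
\]
where the $o(1)$ term is deterministic and uniform in $f_0$ and $\nu$. In particular, $\Lambda_p(\fh_\eta) \le (\eta + o(1))\, p$.
\item[(ii)] For every $f_0$ satisfying (A1)-(A3) and every $\phi$ as in Section \ref{sec:setup},
\[
\cR(\fh_\eta; f_0, 0) = (c_\eta + o(1))\, M(\delta).
\]
\item[(iii)] For such $f_0$ and the Hellinger divergence, $\sup_{\|\nu\| \le p} \cR(\fh_\eta; f_0, \nu) = O(M(\delta))$.
\end{itemize}
\end{theorem}

Theorems \ref{thm:lower} and \ref{thm:upper} show that $\eta \mapsto c_\eta M(\delta)$ is the exact trade-off curve. The estimator does not depend on $f_0$, $\theta$ or $\phi$. It does depend on $\beta$, $L$ and $p$, which specify the guarantee being requested. Part (iii) shows that contamination leaves its Hellinger risk at most of order $M(\delta)$.

When $\eta = 0$, the optimal rule rejects observations below the level $t_*\delta$ and keeps those above it. When $\eta > 0$, the weight $W_\eta(t)$ tends to $\eta$ as $t \to 0$ and does not redescend to zero. In both cases the relevant scale is the density level $\delta$, rather than a fixed sample quantile as in the usual tuning of the RKDE.

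\section{Minimax Rate for the KL Divergence}\label{sec:minimax}
The KL divergence of $\fh$ from $f_0$ is infinite as soon as any mass leaks. Controlling it under contamination therefore requires complete rejection. Kim and Scott suggest informally that good performance needs the contamination to be outlying, diffuse and not abundant. We now quantify the role of each condition.

For $p \in [0,1/2]$ and $b \in [0,\infty]$, let $\mathcal{N}(p,b)$ be the set of measures $\nu$ with $\|\nu\| \le p$ and with density at most $b$. The value $b = \infty$ means that $\nu$ is otherwise arbitrary. Define
\[
\Delta = \Bigl(\frac{\log n}{n}\Bigr)^{\beta/(\beta+d)} + \min\bigl\{ b, \ p^{\beta/(\beta+d)} \bigr\}.
\]

\begin{theorem}\label{thm:minimax}
Let $\beta \le 2$, let $D_\phi$ be the KL divergence, and suppose $\cF$ has an interior member with compact support. There are constants $c, C, C_1 > 0$, not depending on $n$, $p$ or $b$, such that whenever $n \ge 2$ and $\Delta \le c$,
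\[
c\, \Delta^\gamma \ \le\ \inf_{\fh} \ \sup_{f_0 \in \cF, \ \nu \in \mathcal{N}(p,b)} \cR(\fh; f_0, \nu) \ \le\ C \Delta^\gamma .
\]
The upper bound is attained by (\ref{eqn:wkde}) with $\sigma = \Delta^{1/\beta}$ and any weights such that $w_i = 0$ if $\ft(X_i) \le C_1\Delta$ and $w_i = 1$ if $\ft(X_i) \ge 2C_1\Delta$. The lower bound still holds if $\nu$ must lie beyond any prescribed distance from the support of $f_0$.
\end{theorem}

Thus the risk tends to zero if the contamination becomes diffuse ($b \to 0$), even with $p$ fixed, or if it becomes scarce ($p \to 0$). Knowing that it is outlying does not improve the rate.

The estimator here is a level set rejection KDE of the kind discussed by \citet{vandermeulen14}. It can also be obtained from the reweighting algorithm of Kim and Scott. Take $K$ positive semi-definite, for example the normalized self-convolution of the indicator of a ball. The squared feature-space distance from $X_i$ to $\ft$ is then a constant minus $2\ft(X_i)$. One reweighting step from the KDE therefore gives admissible weights, if we use Hampel's loss with its first two knots equal and its knots placed at the two levels above.

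\section{Conclusions}\label{sec:conclusion}
Under a bound on the mass placed outside the nominal support, the most efficient density estimator is asymptotically a weighted KDE. Its weight function is $\min\{1, \eta/\Gamma\}$, where $\Gamma$ measures how well contamination can conceal a hole in a smooth density. The cost is governed by the nominal mass below the level $p^{\beta/(\beta+d)}$. Robustness in this sense therefore suffers from a curse of dimensionality even with unlimited data.

The exact results are asymptotic as $p \to 0$. The auxiliary parameters in (\ref{eqn:weights}) were chosen to simplify the proofs, and we make no claim about their performance at practical sample sizes. It remains open to find the exact constant when $np$ is of order $\log n$, and to extend Theorem \ref{thm:minimax} to $\beta > 2$.

\section{Proofs}\label{sec:proofs}
We begin with four lemmas. The first two concern holes, the third controls the KDE, and the fourth shows that densities satisfying (A2) are locally flat. The letters $c$ and $C$ denote positive constants that may change from line to line.

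\begin{lemma}\label{lem:taylor}
Let $u \ge 0$ and $[u]_\beta \le \lambda$.
\begin{itemize}
\item[(i)] If $x$ is a Lebesgue density point of $\{u=0\}$, then $u(y) \le \lambda \|y-x\|^\beta$ for all $y$.
\item[(ii)] For all $x$ and $0 \le j \le k$, $\|D^j u(x)\| \le C\bigl(\lambda + \int_{B(x,1)} u\bigr)$, with $C = C(\beta,d)$.
\end{itemize}
\end{lemma}
\begin{proof}
The Taylor polynomial $Q$ of degree $k$ at $x$ satisfies $|u(y) - Q(y)| \le \lambda\|y-x\|^\beta$. Suppose $Q \ne 0$, and let $j < \beta$ be the degree of its lowest nonzero homogeneous part. Then $|Q(y)| \ge c\|y-x\|^j$ near $x$ on an open cone with vertex $x$. So $u \ne 0$ on that cone near $x$, and $x$ is not a density point of $\{u=0\}$. This proves (i). For (ii), note that $\int_{B(x,1)} |Q| \le \lambda v_d + \int_{B(x,1)} u$, and that all norms on polynomials of degree at most $k$ are equivalent.
\end{proof}

\begin{lemma}\label{lem:scale}
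Let $h : \reals^d \to [0,t]$ have $[h]_\beta \le \lambda$, with $t-h$ compactly supported and $\omega = \int (t-h) > 0$. Then
\[
t\,|\{h=0\}| \le \omega\, \Gamma(t') \quad \text{whenever} \quad 0 < t' \le t\, \lambda^{-d/(\beta+d)} \omega^{-\beta/(\beta+d)}.
\]
\end{lemma}
\begin{proof}
Let $a = t'/t$ and $h_1(y) = a\, h\bigl((a\omega)^{1/d} y\bigr)$. Then $\int (t' - h_1) = 1$ and $[h_1]_\beta \le a^{1+\beta/d}\omega^{\beta/d}\lambda \le 1$. Hence $h_1 \in \cH_{t'}$, and $t'|\{h_1=0\}| = t|\{h=0\}|/\omega$.
\end{proof}

\begin{lemma}\label{lem:dev}
Let $a_n = \log n/(n\sigma^d)$. For any sampling distribution, there is an event $\Omega$ of probability at least $1 - n^{-2}$ on which
\[
|\ft(x) - \E\ft(x)| \le C\Bigl(\sqrt{a_n \E\ft(x)} + a_n\Bigr) \quad \text{for all } x,
\]
with $C = C(K,d)$.
\end{lemma}
\begin{proof}
Let $P$ and $P_n$ be the sampling and empirical distributions. Balls have finite VC dimension. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{boucheron05} therefore give, with probability at least $1-n^{-2}$,
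\[
|P_n(B) - P(B)| \le C\Bigl(\sqrt{P(B) \log n/n} + \log n/n\Bigr) \quad \text{for all balls } B.
\]
Now $\ft(x) = \sigma^{-d}\int_0^{K(0)} P_n(B_v)\,dv$, where $B_v = \{y : K((x-y)/\sigma) > v\}$ is a ball. Integrate over $v$ and apply the Cauchy-Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:flat}
Under (A2), there is $c > 0$ such that for small $p$,
\[
f_0(x) \ge \eps\delta/4 \ \text{ and } \ \|y-x\| \le 5Rr \quad \text{imply} \quad |f_0(y)/f_0(x) - 1| \le \delta^c.
\]
\end{lemma}
\begin{proof}
Take $\kappa = 1/(2\beta+2)$. By (A2) with $j=1$, the function $f_0^\kappa$ is Lipschitz. Hence
\[
|f_0(y)^\kappa/f_0(x)^\kappa - 1| \le CRr(\eps\delta)^{-\kappa} = \delta^{1/\beta - \kappa + o(1)}. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:profile}}
For $h \in \cH_t$ we have $t|\{h=0\}| \le \int(t-h) \le 1$, so $\Gamma \le 1$. Lemma \ref{lem:scale} with $\lambda = 1$ and $\omega \le 1$ shows that $\Gamma$ is nonincreasing. Next apply that lemma to a smooth $h : \reals^d \to [0,1]$ that equals $0$ on $B(0,\rho)$ and $1$ off $B(0,\rho+1)$. This gives $\Gamma(0+) \ge (\rho/(\rho+1))^d$ for every $\rho$. Finally, if $\Gamma(t) > 0$, Lemma \ref{lem:taylor}(i) gives $\int (t - \|y\|^\beta)_+\,dy \le 1$, which bounds $t$. This proves (i).

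For (ii), let $h \in \cH_t$ have zero set $Z$ with $|Z| = v_d\rho^d > 0$. We claim that
\[
e_t(h(y)) \le \operatorname{dist}(y,Z).
\]
For $\beta \le 1$ this is the H\"older condition. For $\beta = 2$, we have $0 \le h(y - \nabla h(y)) \le h(y) - \|\nabla h(y)\|^2/2$, and the same argument applies to $t-h$. Thus $\|\nabla h\|^2 \le 2\min\{h, t-h\}$. Since $e_t'(v) = (2\min\{v,t-v\})^{-1/2}$, the function $e_t \circ h$ is $1$-Lipschitz, and the claim follows.

Consequently $\{h < v\} \supset Z + B(0,e_t(v))$. By the Brunn-Minkowski inequality,
\[
1 \ge \int (t-h) = \int_0^t |\{h<v\}|\,dv \ge v_d \int_0^t (\rho + e_t(v))^d\,dv .
\]
The last inequality is an equality for $h(y) = \xi((\|y\|-\rho)_+)$, where $\xi$ is the inverse of $e_t$, extended by the constant $t$. This $h$ has $[h]_\beta \le 1$. That is clear for $\beta \le 1$. For $\beta = 2$, $h$ is continuously differentiable, and almost everywhere the eigenvalues of its Hessian are $0$, $\pm 1$ or $\xi'(\|y\|-\rho)/\|y\| \in [0,1]$.

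\subsection{Proof of Theorem \ref{thm:lower}}
Let $F = \E\fh_n$ under clean sampling from $f_0$, and let $G = f_0\,\phi_-(F/f_0)$. By (\ref{eqn:phiminus}) and Jensen's inequality, $\cR(\fh_n;f_0,0) \ge \int G$.

Fix $0 < t_1 < t_2 < t_3 < t_*$, and fix $h \in \cH_{t_3}$ whose zero set $Z$ has positive measure. Let $H = h/t_3$, and choose $\rho$ so that $1-H$ is supported in $B(0,\rho)$. For $x$ in the band $S = \{t_1\delta < f_0 \le t_2\delta\}$, define
\[
\nu_x(y) = f_0(y)\Bigl(1 - H\Bigl(\frac{y-x}{r}\Bigr)\Bigr), \qquad f_x = \frac{f_0 - \nu_x}{1 - \|\nu_x\|}.
\]
All estimates below are uniform in $x \in S$. By Lemma \ref{lem:flat}, $\|\nu_x\| \le (t_2/t_3 + o(1))\, p \le p$.

First we show that $f_x \in \cF$ for large $n$. The tail condition holds by (A1), because $f_x \le f_0/(1-p)$. For the H\"older condition, let $U(y) = f_0(x+ry)/\delta$, so that $[U]_\beta = [f_0]_\beta/L < 1$. It suffices to bound $[UH]_\beta$ by a constant less than $1$. On bounded sets, (A2) with $\kappa < 1/\beta$ gives $\|D^jU\| \le Cr^j\delta^{-\kappa} \to 0$ for $1 \le j \le k+1$. Fix $\rho' > \rho$, and consider the H\"older quotient of $D^k(UH)$ at two points.
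\begin{itemize}
\item If neither point is in $B(0,\rho)$, the quotient is at most $[U]_\beta$.
\item If both are in $B(0,\rho')$, write $UH = U(0)H + (U-U(0))H$. The quotient is at most $t_2/t_3 + o(1)$.
\item Otherwise the points are at least $\rho'-\rho$ apart. Writing $UH = U - U(1-H)$ bounds the quotient, for large $n$, by $[U]_\beta + C(\rho'-\rho)^{-\alpha}$, with $C$ independent of $\rho'$.
\end{itemize}
Choosing $\rho'$ large proves that $f_x \in \cF$.

Now $f_0 = (1-\|\nu_x\|)f_x + \nu_x$. So a clean sample from $f_0$ is also a contaminated sample from $f_x$, and $f_x$ vanishes on $x+rZ$. Therefore
\[
\int_{x+rZ} F \le (\eta + o(1))\,p, \qquad \int_{x+rZ} f_0 = (1+o(1))\, f_0(x)\, r^d|Z| \ge (1-o(1))\, t_1|Z|\,p.
\]
Jensen's inequality, for the measure with density $f_0$ on $x+rZ$, gives
\[
\frac{1}{r^d|Z|}\int_{x+rZ} G \ \ge\ f_0(x)\Bigl(\phi_-\Bigl(\frac{\eta}{t_1|Z|}\Bigr) - o(1)\Bigr).
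\]
Integrate over $x \in S$. By Fubini's theorem and (A3),
\begin{equation}\label{eqn:band}
\int_{S+rZ} G \ \ge\ \Bigl((t_2^\theta - t_1^\theta)\,\phi_-\Bigl(\frac{\eta}{t_1|Z|}\Bigr) - o(1)\Bigr) M(\delta).
\end{equation}
By the choice of $h$, we can make $t_1|Z|$ arbitrarily close to $(t_1/t_3)\Gamma(t_3)$.

On $S+rZ$ we have $t_1 - o(1) \le f_0/\delta \le t_2 + o(1)$. Hence finitely many disjoint closed intervals $[t_1,t_2]$ give sets $S+rZ$ that are eventually disjoint, and the bounds (\ref{eqn:band}) can be added. After taking $n \to \infty$, let the intervals become short and exhaust $(0,t_*)$ in measure, with $t_3 - t_2 \to 0$. Since $\Gamma$ is monotone, it is continuous almost everywhere, and the sums converge to
\[
\int_0^{t_*} \phi_-\bigl(\eta/\Gamma(t)\bigr)\,\theta t^{\theta-1}dt = c_\eta.
\]

\subsection{Proof of Theorem \ref{thm:upper}}
By (A4) and the monotonicity of $\log n/n$, for large $n$ we have
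\[
a_n \le \delta^{1+c}, \qquad \sigma/r \le \delta^c, \qquad 1/n \le Cp.
\]
Thus, on the event $\Omega$ of Lemma \ref{lem:dev},
\begin{equation}\label{eqn:dev}
|\ft - \E\ft| \le \delta^c(\delta + \E\ft) \quad \text{everywhere}.
\end{equation}
We work on $\Omega$ and take $n$ large. We repeatedly use that every positive power of $\delta$ is $o(\zeta)$, and that every positive power of $1/R$ is $o(\eps^j)$ for each $j$.

\paragraph{Part (i).}
Measure lengths in units of $r$, densities in units of $\delta$, and masses in units of $p$. In these units let $u$ denote $(1-\|\nu\|)f_0$, and let $g$, $\bar q$, $\bar\nu$ and $Y_i$ denote $\ft$, $q$, $\nu$ and $X_i$. Let $s = \sigma/r$. Then
\[
[u]_\beta \le 1, \quad \|\bar\nu\| \le 1, \quad \E g = K_s * u + K_s * \bar\nu, \quad |g - \E g| \le \delta^c(1+\E g).
\]
Let $Z$ be the set of density points of $\{u=0\}$. It differs from $\{u=0\}$ by a null set.

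We first make two observations about a point $y \in Z$. No high $Y_i$ lies within distance $s$ of $y$. Otherwise $g \ge T$, and so $\E g \ge T/2$, on $B(y,1)$. This is impossible, because Lemma \ref{lem:taylor}(i) gives
\[
\int_{B(y,1)} \E g \le \int_{B(y,2)} u + 1 \le 2^{\beta+d}v_d + 1 < v_d T/2 .
\]
Also, if $\bar q(y) > 0$ then $g(y) \ge \eps$, by the second case of (\ref{eqn:weights}). Since $K_s*u(y) \le s^\beta = o(\eps)$, it follows that
\begin{equation}\label{eqn:spill}
g(y) \le (1+o(1))\, K_s*\bar\nu(y) \qquad \text{if } y \in Z \text{ and } \bar q(y) > 0.
\end{equation}

Let $R' = R + \sqrt R + 1$. The main step is to show that, uniformly in $z \in \reals^d$,
\begin{equation}\label{eqn:window}
\int_{Z \cap B(z,R)} \bar q \ \le\ (1+o(1))\,\eta\,\bar\nu(B(z,R')).
\end{equation}
We may assume that $|Z \cap B(z,R)| > 0$. Call $Y_i$ {\em relevant} if it lies within distance $s$ of a point of $Z \cap B(z,R)$. Only relevant points contribute to the left side, and none of them is high. If none is flat either, their weights are at most $\eta$, and (\ref{eqn:window}) follows from (\ref{eqn:spill}).

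Suppose then that some relevant $Y_i$ is flat. Put $m = m_i^- \in [\eps/2,T]$ and $t = m + 3\zeta$. On $B(z,2R) \subset B(Y_i,4R)$ we have
\[
m \le g \le m+\zeta, \qquad m - \zeta \le \E g \le m+2\zeta.
\]
Every relevant flat point $Y_j$ has $m_j^- \le g(z) \le t$. So all relevant weights are at most $W_\eta((1-\eps)t)$, and
\begin{equation}\label{eqn:flatleak}
\int_{Z \cap B(z,R)} \bar q \ \le\ W_\eta((1-\eps)t)\; t\,|Z \cap B(z,R)|.
\end{equation}

To bound the right side, we turn $u$ into a hole at the level $t$. For $y \in B(z,2R-2)$,
\[
\int_{B(y,1)} u \le \int_{B(y,2)} K_s*u \le \int_{B(y,2)} \E g \le C.
\]
By Lemma \ref{lem:taylor}(ii), $u$ and its first $k$ derivatives are bounded by a constant on $B(z,2R-2)$. Hence $|K_s*u - u| \le Cs^{\min\{\beta,1\}} \le \zeta$ on $B(z,2R-3)$, and on that ball
\begin{equation}\label{eqn:fill}
0 \le t - u \le K_s*\bar\nu + 5\zeta.
\end{equation}
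Take a smooth $\chi : \reals^d \to [0,1]$ that equals $1$ on $B(z,R)$, is supported in $B(z,R+\sqrt R)$, and has $\|D^j\chi\| \le CR^{-j/2}$ for $j \le k+1$. Let $h = t - \chi\,(t-u)$. Then $0 \le h \le t$, and $h = u$ on $B(z,R)$.

We estimate $[h]_\beta$. Write $v = t-u$. For $y'$ in the support of $\chi$ and any $y$,
\begin{align*}
\|\chi(y) D^kv(y) - \chi(y') D^kv(y')\| &\le \|y-y'\|^\alpha + C\min\{1, R^{-1/2}\|y-y'\|\} \\
&\le (1 + CR^{-\alpha/2})\|y-y'\|^\alpha .
\end{align*}
Every other term in the Leibniz expansion of $D^k(\chi v)$ contains a derivative of $\chi$. Its supremum and Lipschitz constant are $O(R^{-1/2})$, and hence so is its $\alpha$-H\"older constant. Therefore $[h]_\beta \le 1 + CR^{-\alpha/2} = 1 + o(\eps)$.

Next let $\omega = \int(t-h)$. By (\ref{eqn:fill}) and $\zeta R^d = 1/R$,
\[
\omega \le \bar\nu(B(z,R')) + C/R \le 1 + o(\eps).
\]
The zero set of $h$ has positive measure, so Lemma \ref{lem:taylor}(i) gives $\omega \ge c\,t^{1+d/\beta} \ge c\,\eps^{1+d/\beta}$. The term $C/R$ is thus $o(\omega)$, and $\omega \le (1+o(1))\,\bar\nu(B(z,R'))$. Lemma \ref{lem:scale} now applies with $t' = (1-\eps)t$, and gives
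\[
0 < t\,|Z \cap B(z,R)| \le \omega\,\Gamma((1-\eps)t).
\]
Since $W_\eta\Gamma \le \eta$, the right side of (\ref{eqn:flatleak}) is at most $\eta\omega$. This proves (\ref{eqn:window}).

Integrating (\ref{eqn:window}) over $z$ gives $\int_Z \bar q \le (1+o(1))\,\eta\,(R'/R)^d\|\bar\nu\|$. Since $R'/R \to 1$, in the original units we have
\[
\int_{\{f_0=0\}} q \le (1+o(1))\,\eta\|\nu\|.
\]

It remains to show that $\bar w \to 1$. By Lemma \ref{lem:taylor}(ii), all members of $\cF$ have the modulus of continuity $C\|x-y\|^{\min\{\beta,1\}}$. So if $f_0(X_i) \ge \eps$, then $f_0 \ge \eps/2$ on $B(X_i,3r)$, and $X_i$ is high by (\ref{eqn:dev}). By (\ref{eqn:tail}) and Hoeffding's inequality, outside a further event of probability $n^{-2}$,
\[
\bar w \ge 1 - p - A\eps^\gamma - \sqrt{\log n/n}.
\]
This proves the first claim of (i). The bound on $\Lambda_p$ follows because $n^{-2} = o(p)$.

\paragraph{Part (ii).}
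By part (i) and Theorem \ref{thm:lower}, only the upper bound is needed. The complement of $\Omega$ contributes at most $n^{-2} = o(M(\delta))$. If $f_0(x) \ge \eps\delta/4$, then Lemma \ref{lem:flat} and (\ref{eqn:dev}) give
\begin{equation}\label{eqn:pilot}
\ft(y) = (1+O(\delta^c))\,f_0(x) \qquad \text{for } \|y-x\| \le (4R+1)r.
\end{equation}
If $f_0(x) < \eps\delta/4$, then Lemma \ref{lem:flat} shows that $f_0 \le \eps\delta/2$ on $B(x,\sigma)$. In that case $\ft(x) < \eps\delta$, and so $q(x) = 0$.

Let $V = \{f_0 > 2T\delta\}$. By (\ref{eqn:pilot}), all $X_i$ within distance $\sigma$ of $V$ are high, so $q = \ft$ on $V$. The symmetry of $K$, (A2) and Lemma \ref{lem:flat} give $|K_\sigma*f_0 - f_0| \le C\sigma^2f_0^{1-\gamma/2}$ on $V$. Together with Lemma \ref{lem:dev}, this yields
\begin{equation}\label{eqn:bulk}
\int_V \frac{(\ft-f_0)^2}{f_0} \le CA\sigma^4 + Ca_n|V| = o(M(\delta)).
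\end{equation}
For the last step, recall that $M(t) = t^{\theta+o(1)}$ with $\theta \le 1$. We have $\sigma^4 \le \delta^{1+4\tau}$, $a_n \le \delta^{1+c}$, and
\[
|V| \le \sum_{j \ge 0} \frac{M(2^{j+1}\delta)}{2^j\delta} \le \delta^{\theta-1-o(1)}.
\]
By (\ref{eqn:bulk}) and the Cauchy-Schwarz inequality,
\[
1 \ge \bar w \ge \int_V \ft \ge 1 - M(2T\delta) - o\bigl(\sqrt{M(\delta)}\bigr).
\]
Thus $(1-\bar w)^2 = o(M(\delta))$. Since $\phi(v) \le (v-1)^2$, the set $V$ contributes $o(M(\delta))$ to $D_\phi(\fh_\eta \,\|\, f_0)$.

Outside $V$ we have $\fh_\eta \le (1+o(1))f_0$. Fix $\iota \in (0,1)$. The set $\{f_0 \le \iota\delta\}$ contributes at most $M(\iota\delta)$, because $\phi \le 1$ on $[0,2]$. If $\iota\delta < f_0(x) \le 2T\delta$, then (\ref{eqn:pilot}) shows that each $X_i$ within distance $\sigma$ of $x$ is high or flat, with $w_i \ge W_\eta((1-\iota)f_0(x)/\delta)$. Hence, uniformly in such $x$,
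\[
\phi\bigl(\fh_\eta(x)/f_0(x)\bigr) \le \phi\bigl(W_\eta((1-\iota)f_0(x)/\delta)\bigr) + o(1).
\]
By (A3), the measures on $[0,2T]$ with distribution functions $t \mapsto M(t\delta)/M(\delta)$ converge weakly to $\theta t^{\theta-1}dt$. The function $\phi \circ W_\eta$ is bounded and monotone, so
\[
\limsup \frac{\cR(\fh_\eta;f_0,0)}{M(\delta)} \le \iota^\theta + (1-\iota)^{-\theta}c_\eta .
\]
Letting $\iota \to 0$ proves (ii).

\paragraph{Part (iii).}
Under contamination, $\E\ft \ge (1-p)K_\sigma*f_0$. So $q = \ft$ on $V$ as before. On $V$, Lemma \ref{lem:dev} gives $(\ft^{1/2} - (\E\ft)^{1/2})^2 \le Ca_n$. Also
\[
\int \bigl((\E\ft)^{1/2} - (K_\sigma*f_0)^{1/2}\bigr)^2 \le \int |\E\ft - K_\sigma*f_0| \le 2p.
\]
With the bias bound used in (\ref{eqn:bulk}), this shows that $\int_V(\sqrt q - \sqrt{f_0})^2 = o(M(\delta))$. The integral over $V^c$ is at most $M(2T\delta) + \int_{V^c}\ft$. By Lemma \ref{lem:flat}, $\E\int_{V^c}\ft \le M(3T\delta) + p$. Finally,
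\[
\|\fh_\eta^{1/2} - \sqrt q\|_2 = |1 - \sqrt{\bar w}| \le \|\sqrt q - \sqrt{f_0}\|_2,
\]
so normalization increases the squared Hellinger distance by a factor of at most $4$.

\subsection{Proof of Theorem \ref{thm:minimax}}
\paragraph{Upper bound.}
For $\|y-x\| \le \sigma$,
\begin{equation}\label{eqn:compare}
|f_0(y) - f_0(x)| \le f_0(x)/2 + C\Delta.
\end{equation}
This is immediate for $\beta \le 1$. For $1 < \beta \le 2$, it follows from Taylor's formula, because $f_0(x \pm 2(y-x)) \ge 0$ implies $2|\nabla f_0(x)\cdot(y-x)| \le f_0(x) + L(2\sigma)^\beta$.

We also have $|K_\sigma*f_0 - f_0| \le L\Delta$, $K_\sigma*\nu \le \min\{b, K(0)p\sigma^{-d}\} \le C\Delta$, and $a_n \le \Delta$. Let $\pi = 1 - \|\nu\| \ge 1/2$. On the event $\Omega$ of Lemma \ref{lem:dev},
\[
|\ft - \pi f_0| \le C\bigl(\sqrt{\Delta f_0} + \Delta\bigr), \quad \text{and hence} \quad f_0/4 - C\Delta \le \ft \le 2f_0 + C\Delta.
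\]
Together with (\ref{eqn:compare}), this shows that $q = 0$ on $\{f_0 < \Delta\}$ if $C_1$ is large. It also shows that $q = \ft$ on $\{f_0 > C_2\Delta\}$ for a larger constant $C_2$, and that $0 \le q \le Cf_0$ in between. By (\ref{eqn:tail}),
\[
\int_{\{f_0>0\}} \frac{(q - \pi f_0)^2}{f_0} \le C\,M(C_2\Delta) + C\Delta\,|\{f_0 > C_2\Delta\}| \le C\Delta^\gamma.
\]
The left side equals $\bar w^2\chi^2(\fh \,\|\, f_0) + (\bar w - \pi)^2$. For small $\Delta$ it follows that $\bar w \ge 1/4$, and so $D_{KL}(\fh \,\|\, f_0) \le \chi^2(\fh \,\|\, f_0) \le C\Delta^\gamma$. The complement of $\Omega$ adds at most $n^{-2} \le C\Delta^\gamma$ to the risk.

\paragraph{A family of densities.}
Let $f_*$ be a compactly supported interior member of $\cF$, and write $B = B(0,1)$. Take a smooth $\psi : \reals^d \to [0,1]$ that equals $1$ on $B(0,2)$ and is supported in $B(0,3)$. Take a smooth nondecreasing $\xi : [0,\infty) \to [0,1]$ with $\xi(v) = v^3$ near $0$ and $\xi = 1$ on $[1/2,\infty)$. With $\rho_0 = 1/(16n)$, define
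\[
H(y) = \xi\bigl((\|y\| - \rho_0)_+\bigr), \qquad \psi_z(y) = \psi(y)H(y-z), \quad z \in B.
\]
All the $\psi_z$ have the same integral. Since $\beta \le 2$, the seminorms $[\psi]_\beta$ and $[\psi_z]_\beta$ are bounded by a constant $C_0$ that does not depend on $n$ or $z$.

For small $t > 0$, let $\rho = (2C_0t/L)^{1/\beta}$. Consider bumps $t\psi_j((\cdot - x_j)/\rho)$, where either every $\psi_j$ is $\psi$ or every $\psi_j$ is of the form $\psi_{z_j}$. Each bump has seminorm at most $L/2$ and the same mass $\mu \asymp t^{1+d/\beta}$. With $N = \lfloor c't^\gamma/\mu \rfloor$, let
\[
f = (1-N\mu)f_* + \sum_{j=1}^N t\,\psi_j\Bigl(\frac{\cdot - x_j}{\rho}\Bigr).
\]
Then $\int f^{1-\gamma} \le \int f_*^{1-\gamma} + Cc'$. Choose $c'$ small, and place the $x_j$ far enough from each other and from the support of $f_*$. Then $f$ satisfies both constraints of $\cF$ with a fixed margin. Note that $N\mu \asymp t^\gamma$.

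Let $\cR^*$ be the worst-case risk of a given estimator $\fh$. We show that $\cR^* \ge cN\mu$ for two choices of $t$, one for each term of $\Delta$.

\paragraph{The contamination term.}
Assume $b, p > 0$, since otherwise this term vanishes. Let $\psi_j = \psi$, and let $t$ be a small multiple of $\min\{b, p^{\beta/(\beta+d)}\}$, so that $t \le b$ and $\mu \le p$. Any one bump can then be regarded as contamination in $\mathcal{N}(p,b)$, and the rest of $f$, renormalized, as a nominal density in $\cF$. The bump can be placed as far from that density as we wish. The divergence is infinite if $\fh$ gives mass to the bump, so under sampling from $f$ this has probability at most $\cR^*$. Now regard $f$ itself as nominal. By (\ref{eqn:phiminus}), $\cR^* \ge (1-\cR^*)N\mu$, and so $\cR^* \ge N\mu/2$.

\paragraph{The sampling term.}
Let $\nu = 0$ and $t = c''(\log n/n)^{\beta/(\beta+d)}$. Let $\psi_j = \psi_{z_j}$, with the $z_j$ independent and uniform on $B$. Suppose $n_j$ observations fall in bump $j$, at the points $x_j + \rho Y_{ji}$. Given the data, the $z_j$ are independent, with densities on $B$ proportional to $\prod_i H(Y_{ji} - z) \le 1$.

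Let $S_j$ be the set of $z \in B$ such that $x_j + \rho z$ is in the support of the measure $\fh(x)\,dx$. If $z_j \in S_j$, then $\fh$ gives mass to a ball on which $f$ vanishes, and the divergence is infinite. Call $j$ {\em covered} if $|S_j| \ge |B|/2$.

For a covered $j$, remove the balls $B(Y_{ji},2\rho_0)$ from $S_j$. The remaining set $S_j'$ has measure at least $|B|/4$, and on it $H(Y_{ji}-z) \ge c\min\{1,\|Y_{ji}-z\|\}^3$. Since $\log\|y\|$ is locally integrable, Jensen's inequality gives
\[
\Pr(z_j \in S_j \mid \text{data}) \ge \frac{|S_j'|}{|B|}\exp\Bigl(\sum_i \frac{1}{|S_j'|}\int_{S_j'}\log H(Y_{ji}-z)\,dz\Bigr) \ge \frac14 e^{-Cn_j}.
\]

By Markov's inequality, $\sum_j n_j \le 2nN\mu$ with probability at least $1/2$. On this event, at most $N/4$ indices have $n_j > 8n\mu$, and there are two cases.

Suppose at least $N/2$ indices are covered. Then the posterior probability of infinite divergence is at least
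\[
1 - \exp\bigl(-Ne^{-8Cn\mu}/16\bigr).
\]
This exceeds $1/2$ for large $n$. Indeed, $N \ge c(n/\log n)^{d/(\beta+d)}$, and $n\mu/\log n$ can be made as small as we wish by the choice of $c''$.

Suppose instead that more than $N/2$ indices are not covered. For each of them, $\fh$ vanishes almost everywhere on at least half of $x_j + \rho B$. That set has $f$-mass at least $c\mu$ whatever $z_j$ is, because $H \ge c$ outside $B(0,1/4)$. By (\ref{eqn:phiminus}), the loss is at least $cN\mu$.

In both cases the posterior expected loss is at least $cN\mu$. Hence the Bayes risk, and with it $\cR^*$, is at least $cN\mu/2$. Combining the two terms gives $\cR^* \ge c\Delta^\gamma$.

\end{document}
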